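# One Binding Safety Constraint per Agent Can Break Locality in Weakly Coupled Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable methods for safe multi-agent reinforcement learning (MARL) restrict each agent to its $\kappa$-hop neighborhood, on the grounds that truncation errors are exponentially small in $\kappa$. We ask how close the best $\kappa$-hop policy is to the best safe policy. Our agents are slightly perturbed copies of any finite constrained MDP that has positive transition probabilities and satisfies a generic nondegeneracy condition. Their dynamics are coupled with a small strength $\varepsilon$ that decays with distance at rate $\beta$.

We prove a dichotomy. If no constraint binds for the isolated agent, a $0$-hop policy is exactly optimal under every sufficiently weak coupling. If one binds, there are arbitrarily weak couplings under which every safe $\kappa$-hop policy is polynomially suboptimal or worse. On large grids of dimension at least two, the worst-case loss is $\varepsilon\kappa^{-1+o(1)}$. On some bounded-degree graphs it is $\Theta(\varepsilon)$ until $\kappa$ is logarithmic in the number of agents. On long paths with memoryless local dynamics, the exponent to first order in $\varepsilon$ is $1+\beta/(2\log\frac1{1-p})$, where $p$ is the probability that the isolated agent is in a state where it randomizes. The lower bounds survive shared randomness, unlimited memory, and all small perturbations of the rewards, costs and thresholds.

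## 1 Introduction

Vehicle fleets, power grids and robot teams must cooperate while each member respects its own safety limits. In large systems they must do so without seeing the global state.

Two lines of work address this. Constrained trust region methods such as MAPPO-Lagrangian [2] handle per-agent constraints but train on the global state. Networked methods [3, 4, 5] avoid the global state by showing that distant agents have exponentially little effect on a value function. Zhang et al. [1] combine the two. Under a Dobrushin condition on the dynamics and a decay condition on the policies, they give a sequential update for $\kappa$-hop policies with error terms of order $e^{-\beta\kappa}$. In their experiments, it nearly matches MAPPO-Lagrangian.

Their analysis concerns a single update. The natural improvement would be a guarantee that $\kappa$-hop policies come exponentially close to the best safe policy. Problems with exact ties between actions can defeat such a guarantee, but ties disappear under perturbation. Indeed, in unconstrained static networks, random rewards that dominate the interactions make local decisions nearly optimal [8]. One might therefore expect exponential accuracy for generic agents and weak coupling.

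We show that safety constraints rule this out. When a constraint binds, its Lagrange multiplier makes the agent exactly indifferent between two actions in some state. If the rewards are perturbed, the multiplier moves and the tie remains. Arbitrarily weak interactions then decide how the ties should be broken, and breaking them well can require distant information.

Our contributions are as follows. They concern regular agents (Definition 2.1) under sufficiently weak coupling.

- If no constraint binds in isolation, we prove that independent $0$-hop policies are safe and exactly optimal on every graph (Theorem 3.2).
- For **every** such agent with a binding constraint, we construct couplings under which safe $\kappa$-hop policies lose a power of $\kappa$ on grids, and a constant on some bounded-degree graphs (Theorems 3.5 and 3.7). On large grids, all policies satisfying the decay condition of [1] with fixed constants stay bounded away from optimal (Corollary 3.6).
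- We prove that these exponents cannot be improved (Theorem 3.8). On the path, this holds for memoryless local dynamics and to first order in $\varepsilon$.

The table shows the optimality gap up to constants. Here $\eta>0$ is arbitrary, and $\alpha_1=1+\beta/(2\log\frac1{1-p})$ with $p$ defined in (4).

| Network | None binds | One binds: lower bound, some coupling | One binds: upper bound, every coupling |
|---|---|---|---|
| Long path | $0$ | $\varepsilon\kappa^{-\alpha_1-\eta}$ | $\varepsilon\kappa^{-\alpha_1+\eta}+\varepsilon^2$ (memoryless agents) |
| Large grid, $d\ge2$ | $0$ | $\varepsilon\kappa^{-1-\eta}$ | $\varepsilon/\kappa$ |
| A bounded-degree family | $0$ | $\varepsilon$, up to logarithmic $\kappa$ | $\varepsilon$ |

## 2 Preliminaries

### 2.1 Constrained Markov game

The agents $1,\dots,n$ are the vertices of a connected graph, and $\mathcal N^i_\kappa$ is the ball of radius $\kappa$ around $i$. Agent $i$ has a state-action pair $z^i=(s^i,a^i)$ in a finite set $\mathcal S\times\mathcal A$, with $|\mathcal S|\ge2$. Initial states are independent with law $\mu$. Given $z=(z^1,\dots,z^n)$, the next states are independent with laws $P^i(\cdot|z)$.

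Agent $i$ has a reward $r^i(z^i)\in[0,1]$, costs $C^i(z^i)\in[0,1]^m$ and thresholds $c^i\in\mathbb R^m$. Fix $\gamma\in(0,1)$, let $\nu_\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}_\pi(z_t)$, and put

$$J(\pi)=\frac1n\sum_i\mathbb E_{\nu_\pi}r^i(z^i),\qquad J_C^i(\pi)=\mathbb E_{\nu_\pi}C^i(z^i).$$

A policy is *safe* if $J_C^i(\pi)\le c^i$ for all $i$. Let $J^*$ be the best value of a safe centralized policy. The Lagrangian is

$$L(\pi,\lambda)=J(\pi)-\frac1n\sum_i\lambda^i\cdot\big(J_C^i(\pi)-c^i\big).\tag{1}$$

We use two classes of local policies.

- In $\Pi_\kappa$, a common random seed selects a stationary product policy $\prod_i\pi^i(a^i|s_{\mathcal N^i_\kappa})$ before the episode.
- In the larger class $\Pi^+_\kappa$, the action $a^i_t$ is any function of a common seed, the *entire global history* before time $t$, and the current states in $\mathcal N^i_\kappa$. Private coins are included in the seed.

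Let $J^*_\kappa$ be the best safe value in $\Pi_\kappa$, and let $\mathrm{Gap}_\kappa=J^*-J^*_\kappa$. Our upper bounds use $\Pi_\kappa$. Our lower bounds hold for $\Pi_\kappa^+$, and hence also for the $\kappa$-hop policies of [1].

### 2.2 The isolated agent

Fix a single-agent constrained MDP $\mathcal M=(P_0,\mu,r,C,c)$ in which all entries of $\mu$ and $P_0$ are at least $q>0$. We call $\mathcal M$ *memoryless* if $P_0(\cdot|s,a)=\mu$ for all $(s,a)$. Its occupancy linear program [11] is

$$\max_{\rho\ge0}\sum\rho\, r\quad\text{s.t.}\quad\sum_a\rho(s',a)=(1-\gamma)\mu(s')+\gamma\sum_{s,a}\rho(s,a)P_0(s'|s,a),\qquad\sum\rho\, C\le c.\tag{2}$$

The dual minimizes $(1-\gamma)\mu v+\lambda\cdot c$ over $v:\mathcal S\to\mathbb R$ and $\lambda\ge0$, subject to

$$\Delta_{v,\lambda}(s,a):=v(s)-\gamma P_0v(s,a)-r(s,a)+\lambda\cdot C(s,a)\ge0.\tag{3}$$

**Definition 2.1.** $\mathcal M$ is *regular* if (2), written with slack variables, has an optimal basis whose basic variables are all positive, whose nonbasic reduced costs are all nonzero, and whose dual solution $v$ is not constant.

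For any $P_0,\mu,C$, almost every feasible $(r,c)$ is regular (Appendix B.1). **Throughout, $\mathcal M$ is regular.** A constraint *binds* if it is tight at the optimum of (2).

Let $T$ be the set of states in which the optimal policy randomizes. Every state has positive occupancy, and a basis has $|\mathcal S|+m$ variables. So $T\ne\emptyset$ exactly when some constraint binds, a count that goes back to Ross [10]. In that case define

$$p=\min\Big\{\mu(T),\ \min_{s,a}P_0(T|s,a)\Big\},\qquad\alpha_1=1+\frac{\beta}{2\log\frac1{1-p}},\qquad\alpha_d=1\ \ (d\ge2),\tag{4}$$

with $\alpha_1=1$ if $p=1$. Here $\beta>0$ is the decay rate in Definition 2.2 below.

The agents need not be identical. **Each agent has arbitrary data $(r^i,C^i,c^i)$ in a fixed small compact neighborhood $\mathcal O$ of $(r,C,c)$**, on which the same basis is optimal and regular. Write $\pi^i_\circ$, $v^i$, $\lambda^i_\circ$ and $\Delta^i$ for its isolated optimal policy, dual solution and slack (3). There are $\sigma>0$ and states $s^+,s^-$ such that, throughout $\mathcal O$:

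- **(R1)** On basic pairs, $\pi_\circ^i(a|s)\ge\sigma$ and $\Delta^i=0$. On other pairs, $\pi^i_\circ(a|s)=0$ and $\Delta^i\ge\sigma$.
- **(R2)** $v^i(s^+)-v^i(s^-)\ge\sigma$.
- **(R3)** The basis stays optimal when each threshold moves by at most $2\sigma$.

### 2.3 Spatial correlation decay

**Definition 2.2.** Write $P^i(\cdot|z)=P_0(\cdot|z^i)+U^i(\cdot|z)$. Let $w^{ij}$ be the largest $\ell^1$ change in $U^i(\cdot|z)$ caused by changing $z^j$ alone. For $0<\varepsilon\le q$, we call $U$ an *$\varepsilon$-coupling* if, for all $i$ and $z$,

$$\|U^i(\cdot|z)\|_1\le\varepsilon,\qquad\sum_je^{\beta\,\mathrm{dist}(i,j)}w^{ij}\le\varepsilon,\qquad\sum_jw^{ji}\le\varepsilon.\tag{5}$$

On a grid, the third condition follows from the second up to a constant factor. Every $\varepsilon$-coupling satisfies Assumption 2.1 of [1] with $\zeta=2-4q+\varepsilon<2/\gamma$. If $\mathcal M$ is memoryless, one can take $\zeta=\varepsilon$.

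Assumption 2.2 of [1] is a condition on stationary product policies. It asks that, for all $i$ and $\kappa$,

$$\|\pi^i(\cdot|s)-\pi^i(\cdot|s')\|_1\le\xi e^{-\beta'\kappa}\quad\text{whenever }s=s'\text{ on }\mathcal N^i_\kappa.\tag{6}$$

We use it only in Corollary 3.6.

The letter $K$ denotes constants that may change from line to line. They and the threshold $\varepsilon_0$ may depend on $\mathcal M,\mathcal O,\gamma,\beta$, the dimension $d$ and the parameter $\eta$, but never on $n$, $\kappa$ or $\varepsilon$.

## 3 Limits of scalable constrained policy optimization

We first separate the value of a policy into isolated and interaction terms, which settles the case of slack constraints. We then show that a binding constraint lets the interaction term encode linear equations over $\mathbb F_2$. Finally, we give the upper bounds.

### 3.1 Slack constraints

Write $U^if(z)=\sum_sU^i(s|z)f(s)$.

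**Lemma 3.1** (Lagrangian decomposition). *For every policy $\pi$, all multipliers $\lambda^i$ and all functions $f^i:\mathcal S\to\mathbb R$,*

$$nL(\pi,\lambda)=\sum_i\big[(1-\gamma)\mu f^i+\lambda^i\cdot c^i\big]+\mathbb E_{\nu_\pi}\sum_i\big[\gamma U^if^i(z)-\Delta^i_{f^i,\lambda^i}(z^i)\big].\tag{7}$$

The proof is in Appendix C.1. At the isolated dual solution, playing a nonbasic action costs at least $\sigma$, while the interaction term offers only $O(\varepsilon)$ in return. This suggests the following theorem, proved in Appendix C.2.

**Theorem 3.2.** *Suppose no constraint of $\mathcal M$ binds. There is $\varepsilon_0>0$ such that, on every graph and for every $\varepsilon$-coupling with $\varepsilon\le\varepsilon_0$, the $0$-hop policy $\prod_i\pi^i_\circ$ is safe and optimal. In particular, $\mathrm{Gap}_0=0$.*

### 3.2 Binding constraints

Suppose now that some constraint binds. For each $s\in T$, fix a basic action $a_s$, and let $\chi(s,a)=\mathbf 1\{s\in T,\ a=a_s\}$. Put $k=\lceil1/\sigma\rceil$.

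**Definition 3.3** (Parity coupling). Choose disjoint sets of *workers*, *sign agents* and *payers*, and divide the workers into *blocks*.

- A block $B$ is *live* if at least $k$ of its workers have states in $T$, and *dead* otherwise. Its bit is $x_B=\sum_{j\in B}\chi(z^j)\bmod2$.
- A sign agent $e$ carries the bit $y_e=\mathbf 1\{s^e=s^-\}$.
- The set of live blocks determines a list of *enabled* equations $\sum_{B\in I}x_B=y_e$ over $\mathbb F_2$. They involve only live blocks, and their left sides are linearly independent. Each has a weight in $[0,q]$ and its own payer.

For a payer $i$, let $\psi^i(z)$ be the weight of its equation if that equation is enabled and violated, and $0$ otherwise. Set $U^i(s^-|z)=\psi^i(z)$ and $U^i(s^+|z)=-\psi^i(z)$. All other entries of $U$ are zero.

Thus a violated equation makes one agent slightly more likely to enter a worse state. To cover unsafe policies as well, define

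$$\mathrm{Loss}(\pi)=J^*-J(\pi)+\frac1n\sum_i\lambda^i_\circ\cdot\big(J^i_C(\pi)-c^i\big)_+.$$

For a safe policy this equals $J^*-J(\pi)$.

**Proposition 3.4.** *Under a parity coupling, every policy satisfies*

$$\mathrm{Loss}(\pi)\ge\frac{\gamma\sigma}{n}\,\mathbb E_{\nu_\pi}\sum_i\psi^i(z).\tag{8}$$

The proof is in Appendix C.3. The workers must randomize anyway, so a central controller can satisfy every equation for free by correlating their coins. A local policy cannot do this, which gives our main theorem.

**Theorem 3.5.** *Suppose some constraint of $\mathcal M$ binds, and let $d\ge1$ and $\eta>0$. For every $\varepsilon\in(0,q]$ and every $N$, there is an $\varepsilon$-coupling on the grid $\{1,\dots,N\}^d$ such that*

$$\mathrm{Loss}(\pi)\ge\frac{\varepsilon}{K}\,\kappa^{-\alpha_d-\eta}\qquad\text{for all }1\le\kappa\le N/K\text{ and all }\pi\in\Pi^+_\kappa.\tag{9}$$

*The same coupling works for every choice of the agents' data in $\mathcal O$.*

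The proof is in Appendix C.4. Because one coupling serves all of $\mathcal O$, perturbing the rewards, costs and thresholds slightly cannot remove the gap. Moreover, a local policy that attains reward $J^*$ must violate its constraints by an average amount of the order in (9).

**Corollary 3.6.** *For the couplings of Theorem 3.5 and any $\xi,\beta'>0$, there is $K'$, independent of $N$ and $\varepsilon$, such that for $N\ge K'$ every stationary product policy satisfying (6) has $\mathrm{Loss}(\pi)\ge\varepsilon/K'$.*

The proof is in Appendix C.5. So spatial decay of the dynamics does not imply that near-optimal safe policies satisfy (6) with constants independent of $n$.

On other graphs, the gap need not decay with $\kappa$ at all.

**Theorem 3.7.** *Suppose some constraint of $\mathcal M$ binds. There are arbitrarily large graphs of maximum degree at most $11$ that carry, for each $\varepsilon\in(0,q]$, an $\varepsilon$-coupling with*

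$$\mathrm{Loss}(\pi)\ge\varepsilon/K\qquad\text{for all }\kappa\le(\log n)/K\text{ and all }\pi\in\Pi^+_\kappa.$$

*The same coupling works for every choice of the agents' data in $\mathcal O$.*

The proof is in Appendix C.6.

### 3.3 Matching upper bounds

**Theorem 3.8.** *Let $\eta>0$. There is $\varepsilon_0>0$ such that the following hold for every $\varepsilon$-coupling with $\varepsilon\le\varepsilon_0$ and every $\kappa\ge1$.*

*(a) On every graph, $\mathrm{Gap}_\kappa\le\mathrm{Gap}_0\le K\varepsilon$.*

*(b) On $\{1,\dots,N\}^d$, $\mathrm{Gap}_\kappa\le K\varepsilon/\kappa$.*

*(c) On a path, if $\mathcal M$ is memoryless and some constraint binds, then $\mathrm{Gap}_\kappa\le K\varepsilon\kappa^{-\alpha_1+\eta}+K\varepsilon^2$.*

The proof is in Appendix C.7. Parts (a) and (b) combine duality with a standard partition argument. Part (c) shows that $\alpha_1$ is the correct exponent for memoryless agents throughout the range $\kappa\le\varepsilon^{-1/\alpha_1}$.

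This exponent has a simple explanation. Among $\kappa$ consecutive agents, the longest stretch in which nobody randomizes has length about $\ell=\log\kappa/\log\frac1{1-p}$. An agent in its middle feels both sides with strength $e^{-\beta\ell/2}$. A local policy must give up coordination once every $\kappa$ agents, and this stretch is the cheapest place to do so.

## 4 An example

At each step, an isolated vehicle meets congestion with probability $p\in(0,1)$ and a clear road otherwise. Driving slowly earns $0$. Driving fast earns $1$ on a clear road and $1/2$ in congestion, where it also incurs a cost of $1$. The cost threshold is $c$.

If $c>p$, the constraint is slack and the vehicle always drives fast. The instance is regular, so by Theorem 3.2 a sufficiently weakly coupled fleet needs no communication.

If $0<c<p$, the multiplier is $1/2$ and the vehicle drives fast in congestion with probability $c/p$. This instance is also regular. For $p=1/2$ and $\beta=\log4$, the worst-case gap in a long platoon is $\varepsilon\kappa^{-2+o(1)}$ to first order in $\varepsilon$. On a large square grid it is $\varepsilon\kappa^{-1+o(1)}$. Changing the reward $1/2$ slightly changes the multiplier and leaves these rates intact.

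## 5 Related work

### 5.1 Safe RL

Linear programming duality for constrained MDPs, and the resulting need to randomize, are classical [10, 11]. In safe MARL, [2] and [1] study trust region updates, while [5] and [12] prove stationarity and feasibility guarantees for local primal-dual methods. We instead compare the local policy class with the centralized optimum, so our lower bounds apply whatever algorithm is used for training.

### 5.2 Decentralized training and local policies

Exponential decay of value functions is studied in [3, 4] and refined in [13]. The two decay assumptions used in [1] appear in [4]. For the optimality gap of $\kappa$-hop policies, [6] proves a polynomial upper bound in an unconstrained entropy-regularized setting, and [7] proves an exponential one in linear-quadratic control. The examples in [14] show that local gradient methods can have poor stationary points, which is an obstacle to optimization rather than a limit of the policy class.

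The closest work concerns static teams. Rusmevichientong and Van Roy [9] study the cost of decentralization on a chain. Gamarnik, Goldberg and Weber [8] show that dominant random rewards make decisions local, and Theorem 3.2 is a simple dynamic result in the same spirit. We are not aware of earlier work showing that binding constraints defeat this effect for every regular agent, or identifying the exponent $\alpha_1$.

Several of our tools are known: Dobrushin's comparison method [19], the parity polytope [16], shifted partitions [18], and the overlap-gap method [15] behind Lemma A.5.

## 6 Conclusion

For regular agents under weak coupling, the single-agent linear program determines whether locality is guaranteed. If its constraints are slack, no communication is needed. If one binds, the worst-case gap is polynomial in $\kappa$ on grids and can remain constant on other bounded-degree graphs. The exponentially small update errors of [1] therefore cannot be upgraded to an exponentially small optimality gap, even for generic agents.

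## References

[1] L. Zhang, L. Li, W. Wei, H. Song, Y. Yang, J. Liang. Scalable constrained policy optimization for safe multi-agent reinforcement learning. *NeurIPS*, 2024.

[2] S. Gu, J. G. Kuba, Y. Chen, Y. Du, L. Yang, A. Knoll, Y. Yang. Safe multi-agent reinforcement learning for multi-robot control. *Artificial Intelligence*, 319, 2023.

[3] G. Qu, A. Wierman, N. Li. Scalable reinforcement learning for multi-agent networked systems. arXiv:1912.02906, 2019.

[4] C. Alfano, P. Rebeschini. Dimension-free rates for natural policy gradient in multi-agent reinforcement learning. arXiv:2109.11692, 2021.

[5] D. Ying, Y. Zhang, Y. Ding, A. Koppel, J. Lavaei. Scalable primal-dual actor-critic method for safe multi-agent RL with general utilities. *NeurIPS*, 2023.

[6] Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, A. Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. arXiv:2211.17116, 2022.

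[7] S. Shin, Y. Lin, G. Qu, A. Wierman, M. Anitescu. Near-optimal distributed linear-quadratic regulator for networked systems. *SIAM Journal on Control and Optimization*, 61, 2023.

[8] D. Gamarnik, D. A. Goldberg, T. Weber. Correlation decay in random decision networks. *Mathematics of Operations Research*, 39, 2014.

[9] P. Rusmevichientong, B. Van Roy. Decentralized decision-making in a large team with local information. *Games and Economic Behavior*, 43, 2003.

[10] K. W. Ross. Randomized and past-dependent policies for Markov decision processes with multiple constraints. *Operations Research*, 37, 1989.

[11] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.

[12] C. Fan, X. Cao, H. Wei. Distributed natural policy gradient primal-dual methods for constrained multi-agent reinforcement learning. arXiv:2612.10422, 2026.

[13] S. Chakraborty, A. K. Rege, C. Monteleoni, L. Chen. A unified framework for locality in scalable MARL. arXiv:2602.16966, 2026.

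[14] Y. Zhang, Y. Murthy, L. Shi, A. Wierman. Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies. arXiv:2611.04072, 2026.

[15] D. Gamarnik, M. Sudan. Limits of local algorithms over sparse random graphs. *Annals of Probability*, 45, 2017.

[16] R. G. Jeroslow. On defining sets of vertices of the hypercube by linear inequalities. *Discrete Mathematics*, 11, 1975.

[17] T. Richardson, R. Urbanke. *Modern Coding Theory*. Cambridge University Press, 2008.

[18] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41, 1994.

[19] H.-O. Georgii. *Gibbs Measures and Phase Transitions*. De Gruyter, 2011.

## A Preliminary lemmas

Let $\mathrm{osc}_jf$ be the largest change in $f$ caused by changing agent $j$'s coordinate alone. Replacing factors one at a time shows that, for product measures,

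$$\Big|\int f\,d{\textstyle\prod_i}\mu^i-\int f\,d{\textstyle\prod_i}\tilde\mu^i\Big|\le\frac12\sum_i\|\mu^i-\tilde\mu^i\|_1\,\mathrm{osc}_if.\tag{10}$$

Let $\Gamma^{ij}=(1-2q)\mathbf 1\{i=j\}+w^{ij}/2$. Changing $z^j$ moves $P^i(\cdot|z)$ by at most $\Gamma^{ij}$ in total variation. All row and column sums of $\Gamma$ are at most $1$.

**Lemma A.1.** *Let $f(z)$ be a reward with $\mathrm{osc}_jf\le h_j$. Let $V$ be its unnormalized discounted value function, under either an optimal policy or a deterministic stationary $0$-hop policy. Then $\mathrm{osc}_jV\le u_j:=\sum_{t\ge0}\gamma^t(h\Gamma^t)_j$, and*

$$\max_ju_j\le\frac{\max_jh_j}{1-\gamma},\qquad\sum_ju_j\le\frac{\sum_jh_j}{1-\gamma}.$$

*Proof.* By (10), every function $V'$ satisfies $\mathrm{osc}_j(f+\gamma PV')\le h_j+\gamma\sum_i(\mathrm{osc}_iV')\Gamma^{ij}$. This bound is preserved by maximizing over $a$, and by substituting $a^i=\pi^i(s^i)$. Iterate from $V'=0$. The last two inequalities follow from the column and row sums of $\Gamma$, respectively. ∎

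**Lemma A.2.** *Let $\varepsilon\le(1-\gamma)\sigma$.*

*(i) Under a stationary $0$-hop product policy, the coupling changes each expected cost by at most $\sigma$.*

*(ii) For each $\kappa\ge0$, there is $\lambda\ge0$ with $\sum_i\|\lambda^i\|_1\le n/\sigma$ and $J^*_\kappa=\max_{\pi\in\Pi_\kappa}L(\pi,\lambda)$. Consequently,*

$$\mathrm{Gap}_\kappa\le\sup_\pi L(\pi,\lambda)-\max_{\pi\in\Pi_\kappa}L(\pi,\lambda).\tag{11}$$

*Proof.* (i) Agent $i$'s trajectory can be coupled to its isolated trajectory so that they separate by time $t$ with probability at most $t\varepsilon/2$. Costs therefore change by at most $\varepsilon/(1-\gamma)$.

(ii) By (R3) and (i), some $0$-hop policy satisfies all constraints with slack $\sigma$. The vectors $(J,J^1_C,\dots,J^n_C)$ attained by $\Pi_\kappa$ form a compact set, which is convex because of the seed. Slater's theorem gives $\lambda$. Evaluating $L$ at the strictly feasible policy gives $\frac\sigma n\sum_i\|\lambda^i\|_1\le J^*_\kappa\le1$. Finally, $J^*\le\sup_\pi L(\pi,\lambda)$. ∎

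**Lemma A.3** (see [16]). *Let $l\ge1/\sigma$ and $\theta\in[\sigma,1-\sigma]^l$. For either parity, there is a law on $\{0,1\}^l$ with mean $\theta$ that is supported on vectors of that parity.*

*Proof.* By the separating hyperplane theorem, it suffices to find, for each $g\in\mathbb R^l$, a vector $x$ of the given parity with $g\cdot x\ge g\cdot\theta$. A maximizer $x^*$ of $g\cdot x$ over $\{0,1\}^l$ satisfies $g\cdot(x^*-\theta)\ge\sigma\sum_j|g_j|\ge\min_j|g_j|$. If $x^*$ has the wrong parity, flip a coordinate with the smallest $|g_j|$. ∎

Below, $|u|$ denotes Hamming weight.

**Lemma A.4.** *There is $\delta_0>0$ such that, for arbitrarily large $M$, some $\mathsf A\in\mathbb F_2^{M\times2M}$ has rank $M$, has at most $5$ ones per column and $10$ per row, and satisfies $|\mathsf Au|\ge2|u|$ whenever $|u|\le\delta_0M$.*

*Proof.* Take the parity-check matrix of a random $(5,10)$-regular LDPC code. Two published facts hold with probability $1-o(1)$. The matrix has full row rank, because the column degree is odd [17, Lemma 3.27]. For some $\delta_0>0$, every set of $l\le\delta_0M$ columns has at least $\frac34\cdot5l$ neighboring rows in the Tanner graph [17, Theorem 8.7]. Such a set sends out $5l$ edges, so at least $2\cdot\frac{15}4l-5l\ge2l$ rows receive exactly one. ∎

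**Lemma A.5.** *There is $\vartheta=\vartheta(q,\delta_0)>0$ such that the following holds for large $M$ and $\mathsf A$ as in Lemma A.4. Let $X_1,\dots,X_M$ be independent, and let $y_e=y_e(X_e)\in\mathbb F_2$ take each value with probability at least $q$. Let $f(X)\in\mathbb F_2^{2M}$, and suppose that changing one input changes at most $M^{1/3}$ outputs. Then $Z(X)=|\mathsf Af(X)+y(X)|$ has mean at least $\vartheta M$.*

*Proof.* Choose $0<\delta\le\min\{1,\delta_0/2\}$ with $(27/q)^{0.62}\delta^{0.38}\le1/2$, and put $\vartheta=\delta q/100$. Suppose $\mathbb EZ<\vartheta M$. One input changes $Z$ by at most $6M^{1/3}$, so McDiarmid's inequality gives

$$\Pr(Z>2\vartheta M)\le\exp(-\vartheta^2M^{1/3}/18).$$

Set $X^0=X$, and obtain $X^e$ from $X^{e-1}$ by resampling coordinate $e$ with probability $\delta$. Each $X^e$ has the law of $X$. The vector $g=y(X^M)+y(X^0)$ has independent coordinates, each equal to $1$ with probability in $[\delta q,\delta]$. So, with probability $1-o(1)$,

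$$Z(X^e)\le2\vartheta M\ \text{ for all }e,\qquad\delta qM/2\le|g|\le2\delta M.\tag{12}$$

Assume (12), so that $4\vartheta M\le0.08|g|$. The vectors $u_e=f(X^e)+f(X^0)$ then satisfy $|\mathsf Au_e|\le1.08|g|$. We claim that $|u_e|\le0.54|g|$ for all $e$. This holds for $e=0$. If it holds for $e-1$, then $|u_e|\le1.08\delta M+M^{1/3}\le\delta_0M$, and Lemma A.4 gives it for $e$.

Hence $g=\mathsf Au_M+g'$, where the pair $(u_M,g')\in\mathbb F_2^{3M}$ has weight at most $0.62|g|$. For $l\ge\delta qM/2$, the number of vectors $g$ of weight $l$ with such a representation is at most

$$\Big(\frac{3\mathrm eM}{0.62\,l}\Big)^{0.62l}\le\Big(\frac{27}{\delta q}\Big)^{0.62l}.$$

Each has probability at most $\delta^l$. So (12) has probability at most $\sum_{l\ge\delta qM/2}2^{-l}=o(1)$, a contradiction. ∎

## B Supplementary materials for Section 2

### B.1 Regularity is generic

Fix $P_0,\mu,C$. There are finitely many supports and bases, so it suffices to treat each separately.

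The support of a feasible solution contains an action for every state. The flow equations therefore have rank $|\mathcal S|$ on that support. If the support, including slacks, has fewer than $|\mathcal S|+m$ elements, then $c$ lies in an affine subspace of dimension less than $m$.

Each nonbasic reduced cost is, up to sign, the inner product of $r$ with a nonzero direction in the variables $\rho$. So it vanishes only on a hyperplane.

Adding $f-\gamma P_0f$ to $r$ adds $f$ to $v$. Thus the linear map $r\mapsto v$ is onto, and $v$ is constant only on a proper subspace.

Finally, basic solutions are continuous in $(r,C,c)$. This gives $\mathcal O$ and (R1)–(R3).

### B.2 The benchmark does not need correlated randomness

Let $\varepsilon\le(1-\gamma)\sigma$ and $\tau_n=nm(1-q/2)^n/(1-\gamma)$, with $n$ large enough that $\tau_n\le\sigma$. Lower all thresholds by $\tau_n$. Mixing with the strictly feasible policy of Lemma A.2 shows that the optimum falls by at most $\tau_n/\sigma$.

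A basic optimal solution of the resulting global linear program randomizes in at most $nm$ global states. At any time, each has probability at most $(1-q/2)^n$. Making these choices deterministic changes the reward and each cost by at most $\tau_n$. So a safe *deterministic* global-state policy attains $J^*-\tau_n(1+1/\sigma)$. On large networks, our lower bounds therefore also hold against product policies that see the global state.

## C Supplementary materials for Section 3

Put $F(z)=\gamma\sum_iU^iv^i(z)$. The $v^i$ are uniformly bounded on $\mathcal O$, so (5) gives

$$\mathrm{osc}_jF\le K\varepsilon\quad\text{for all }j.\tag{13}$$

### C.1 The proof of Lemma 3.1

The occupancy measure satisfies

$$\mathbb E_{\nu_\pi}f^i(s^i)=(1-\gamma)\mu f^i+\gamma\,\mathbb E_{\nu_\pi}\big[P_0f^i(z^i)+U^if^i(z)\big].$$

Substitute $r^i-\lambda^i\cdot C^i=f^i-\gamma P_0f^i-\Delta^i_{f^i,\lambda^i}$ into (1) and apply this identity. ∎

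### C.2 The proof of Theorem 3.2

Here $\lambda_\circ=0$, and $\pi_\circ=\prod_i\pi^i_\circ$ is deterministic. By (7), maximizing $J$ is the same as solving the MDP with reward $H=F-\sum_i\Delta^i$.

Let $V$ be the value function of $\pi_\circ$ for $H$. Since $\Delta^i=0$ along $\pi_\circ$, it is also the value function for $F$. Lemma A.1 and (13) give $\mathrm{osc}_j(F+\gamma PV)\le K\varepsilon$.

Take $\varepsilon_0\le(1-\gamma)\sigma$ with $K\varepsilon_0<\sigma$. By (R1), replacing any agent's nonbasic action by its basic action strictly increases $H+\gamma PV$. So $\pi_\circ$ is greedy for its own value function, and is optimal among all policies.

By (R3), its isolated costs have slack at least $2\sigma$. Lemma A.2(i) shows that it is safe. ∎

### C.3 The proof of Proposition 3.4

Define a centralized policy as follows. Given the state, solve the enabled equations for the bits $x_B$. This is possible by linear independence.

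In a live block, at least $k$ workers have states in $T$. For each of them, $\pi^j_\circ(a_{s^j}|s^j)\in[\sigma,1-\sigma]$ by (R1). Use Lemma A.3 to draw their bits $\chi$ with these means and with parity $x_B$. Then draw each of their actions from $\pi^j_\circ(\cdot|s^j)$, conditioned on its bit. All other agents follow their isolated policies.

No enabled equation is ever violated, so $U=0$ along the trajectory. Given the past and the current state, each $a^i$ has law $\pi_\circ^i(\cdot|s^i)$. Each agent's trajectory therefore has its isolated optimal law. The policy is safe, and

$$nJ^*\ge\sum_i\big[(1-\gamma)\mu v^i+\lambda_\circ^i\cdot c^i\big].$$

For any $\pi$, apply (7) with $f^i=v^i$ and $\lambda=\lambda_\circ$. We have $\Delta^i\ge0$, and $U^iv^i\le-\sigma\psi^i$ by (R2). Hence

$$nL(\pi,\lambda_\circ)\le nJ^*-\gamma\sigma\,\mathbb E_{\nu_\pi}\sum_i\psi^i.$$

Since $\mathrm{Loss}(\pi)\ge J^*-L(\pi,\lambda_\circ)$, this proves (8). ∎

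### C.4 The proof of Theorem 3.5

If $p=1$, run the argument with a number sufficiently close to $1$ in its place.

**Construction.** Tile the grid by cubes of a large constant side $b$, ignoring incomplete cubes. Group the cubes into rows along the first axis. Each cube contains one sign agent, one payer, and a block of $b^d-2$ workers. We identify a cube with its block $B$, and write $y_B$ for its sign.

Suppose $B$ and $B+h$ are consecutive live cubes in a row. Enable the equation

$$x_B+x_{B+h}=y_B,\qquad\text{with weight}\quad\omega_h=\frac{\varepsilon\,e^{-\beta bh/2}}{K_b\,h^2},$$

and assign it to the payer in cube $B+\lfloor h/2\rfloor$. Distinct equations have distinct payers. The equations in a row form a path, so their left sides are independent.

**This is an $\varepsilon$-coupling.** Fix a payer $i$. Its penalty depends only on its own row. Let $j$ lie in a cube at offset $u$ from the cube of $i$, and let $z,z'$ differ only at $j$, with $\psi^i(z)\ne\psi^i(z')$.

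Whether an equation is enabled and violated depends only on the cubes that it spans. So each nonzero value among $\psi^i(z),\psi^i(z')$ comes from an equation that spans $j$. This forces $|u|\le\lceil h/2\rceil$, so $h\ge h_u:=\max\{1,2|u|-1\}$. Thus $w^{ij}\le2\omega_{h_u}$. Since $\mathrm{dist}(i,j)\le b(|u|+d)$,

$$e^{\beta\,\mathrm{dist}(i,j)}w^{ij}\le\frac{2\varepsilon\,e^{\beta b(d+1/2)}}{K_b\,h_u^2}.$$

There are $b^d$ agents per offset, and $\sum_uh_u^{-2}<\infty$. So a large $K_b$ gives all of (5).

**Dead cubes are rare.** Fix $\pi\in\Pi^+_\kappa$ and a time $t$. Condition on the seed and the history before $t$. The current states are then independent. Workers and sign agents have $U=0$, so each worker is in $T$ with probability at least $p$, and each sign agent takes each state with probability at least $q$. Cubes are therefore dead independently, each with probability at most

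$$\theta_b:=b^{dk}(1-p)^{b^d-1-k}.$$

Take $b$ so large that $\theta_b\le1/12$. Put $h_*=\lceil\log(12\kappa)/\log(1/\theta_b)\rceil$, which is at most $\kappa$.

Consider a segment of $4\kappa+1$ consecutive cubes with center $B_0$. Call it *good* if $B_0$ is live and no $h_*$ consecutive cubes in it are all dead. This event depends only on the workers' states. Its probability is at least $1-\theta_b-5\kappa\theta_b^{h_*}\ge1/2$.

**A good segment often contains a violation.** A good segment has a live cube $B_-$ among its first $\kappa$ cubes and a live cube $B_+$ among its last $\kappa$. All enabled equations between them have $h\le h_*$. Their sum is

$$x_{B_-}+x_{B_+}=\sum_{B\text{ live},\ B_-\le B<B_+}y_B.\tag{14}$$

Fix all current states except that of the sign agent in $B_0$. Switching this state between $s^+$ and $s^-$ flips the right side of (14). It leaves the left side unchanged, because $B_-$ and $B_+$ are more than $\kappa$ hops away. So (14) fails with probability at least $q$. When it fails, some equation of weight at least $\omega_{h_*}$ is violated.

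**Conclusion.** Each segment contributes an expected penalty of at least $q\omega_{h_*}/2$. If $N\ge5b\kappa$, there are at least $n/(K\kappa)$ disjoint segments. This holds at every time, so Proposition 3.4 gives

$$\mathrm{Loss}(\pi)\ge\frac{\omega_{h_*}}{K\kappa}\ge\frac{\varepsilon\,\kappa^{-1-\tau_b}}{K\log^2(2\kappa)},\qquad\tau_b=\frac{\beta b}{2\log(1/\theta_b)}.$$

As $b\to\infty$, we have $\log(1/\theta_b)\sim b^d\log\frac1{1-p}$, so $\tau_b\to\alpha_d-1$. Choose $b$ with $\tau_b\le\alpha_d-1+\eta/2$ to obtain (9). The construction depends neither on $\kappa$ nor on the data chosen in $\mathcal O$. ∎

### C.5 The proof of Corollary 3.6

Fix $\kappa\ge1$ with $2b^d\xi e^{-\beta'\kappa}\le1$, and repeat the preceding proof. By (6), switching the central sign now changes the law of $x_{B_-}+x_{B_+}$ by at most $1/2$ in total variation. The probabilities that (14) fails under $s^+$ and under $s^-$ therefore sum to at least $1/2$. So (14) fails with probability at least $q/2$, and (9) holds at this fixed $\kappa$ with a different constant. ∎

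### C.6 The proof of Theorem 3.7

Take $\mathsf A$ from Lemma A.4 and $\vartheta$ from Lemma A.5. Choose $b$ so that a block of $b$ workers is dead with conditional probability at most $\vartheta/20$.

For each column of $\mathsf A$, create a block consisting of a path of $b$ workers. For each row, create a payer and an adjacent sign agent. Join the payer to the first worker of each block in its row, and join all sign agents in a path. The graph is connected, has degree at most $11$, and has $n=(2b+2)M$ vertices.

Enable the equation $(\mathsf Ax)_e=y_e$ when all its blocks are live, and give it weight $\varepsilon/K_b$. The left sides are independent because $\mathsf A$ has rank $M$. Each penalty depends on at most $10b+1$ agents within distance $b$, and each agent affects at most $5$ payers. So (5) holds for large $K_b$.

For large $n$, the condition $\kappa\le(\log n)/K$ ensures $|\mathcal N^i_\kappa|\le12^\kappa\le M^{1/3}$. Fix $\pi\in\Pi^+_\kappa$ and a time $t$. Condition on the seed, the history, and all current states except those of the sign agents. The vector of block bits is then a function satisfying the hypotheses of Lemma A.5.

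Thus at least $\vartheta M$ rows are violated in expectation. At most $10(\vartheta/20)M$ rows are disabled in expectation. So at least $\vartheta M/2$ enabled equations are violated in expectation, and Proposition 3.4 completes the proof. ∎

### C.7 The proof of Theorem 3.8

Take $\lambda$ from Lemma A.2 for the radius under consideration, and put $g^i=r^i-\lambda^i\cdot C^i$.

**Parts (a) and (b).** Partition the agents into cells of diameter at most $\kappa$. Define a cut model $\tilde P$ by freezing, in each $P^i$, all coordinates outside the cell of $i$ at reference values. Then

$$\|P^i(\cdot|z)-\tilde P^i(\cdot|z)\|_1\le e_i:=\sum_{j\notin\mathrm{cell}(i)}w^{ij}.$$

With reward $\sum_ig^i$, the cut model splits over cells. It therefore has an optimal stationary policy $\tilde\pi\in\Pi_\kappa$, with value function $\tilde V$.

The matrix $\Gamma$ also bounds the influences in the cut model. Lemma A.1, with $h_i=1+\|\lambda^i\|_1$, gives $\mathrm{osc}_i\tilde V\le u_i$. Here $\sum_iu_i\le Kn$, and the $u_i$ do not depend on the partition. By (10),

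$$\|(P-\tilde P)\tilde V\|_\infty\le R:=\tfrac12\sum_ie_iu_i.$$

By contraction, the true optimal value function and the true value function of $\tilde\pi$ both lie within $R/(1-\gamma)$ of $\tilde V$. So (11) gives $\mathrm{Gap}_\kappa\le\frac1n\sum_ie_iu_i$.

For radius $0$, singleton cells give $e_i\le\varepsilon$, which proves (a).

For (b), use cubes of side $l=\lfloor\kappa/d\rfloor+1$ with a uniformly random shift. Agents $i$ and $j$ are separated with probability at most $\mathrm{dist}(i,j)/l$. Thus $\mathbb Ee_i\le\varepsilon/(\beta l)$ by (5), and some shift achieves the bound.

**Part (c).** By (b), we may assume that $p<1$ and that $\kappa$ is large. Put

$$\bar g^i(s)=\max_ag^i(s,a),\qquad\Delta^i_\lambda=\bar g^i-g^i\ge0,\qquad\mathcal D^i(\lambda^i)=\mu\bar g^i+\lambda^i\cdot c^i.$$

Apply (7) with $f^i=\bar g^i+\frac\gamma{1-\gamma}\mu\bar g^i$. Since $\mathcal M$ is memoryless and $U^i$ annihilates constants,

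$$nL(\pi,\lambda)=\sum_i\mathcal D^i(\lambda^i)+\mathbb E_{\nu_\pi}\sum_i\big[\gamma U^i\bar g^i-\Delta^i_\lambda\big].\tag{15}$$

The same formula holds at $\lambda_\circ$, where $\bar g^i$ equals $v^i$ up to a constant.

*Step 1: the multipliers barely move.* Move the thresholds of agent $i$ by a vector $o$ with $\|o\|_\infty\le2\sigma$. By (R3) and weak duality,

$$\mathcal D^i(\lambda^i_\circ)+\lambda^i_\circ\cdot o\le\mathcal D^i(\lambda^i)+\lambda^i\cdot o.$$

Optimizing over $o$ gives $\mathcal D^i(\lambda^i)\ge\mathcal D^i(\lambda^i_\circ)+2\sigma\|\lambda^i-\lambda^i_\circ\|_1$.

Apply (15) first to a $0$-hop policy that is greedy for the $g^i$, and then at $\lambda_\circ$ to the best safe policy in $\Pi_\kappa$. This gives

$$\sum_i\mathcal D^i(\lambda^i)-K\varepsilon n\le nJ^*_\kappa\le\sum_i\mathcal D^i(\lambda^i_\circ)+K\varepsilon n.$$

Therefore

$$\sum_i\|\lambda^i-\lambda^i_\circ\|_1\le K\varepsilon n.\tag{16}$$

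Also $|U^i\bar g^i-U^iv^i|\le\varepsilon\|\lambda^i-\lambda^i_\circ\|_1$. So we may replace the integrand in (15) by $H=F-\sum_i\Delta^i_\lambda$, with error at most $K\varepsilon^2n$.

*Step 2: reduction to one time step.* Let $H^*(s)=\max_aH(s,a)$. When $s^j$ changes, we can keep the other actions and give $j$ an action with $\Delta^j_\lambda=0$. Hence $\mathrm{osc}_jH^*\le K\varepsilon$ by (13).

Under any policy, the state given the past has a product law whose factors are within $\varepsilon$ of $\mu$ in $\ell^1$. By (10), $\mathbb E_{\nu_\pi}H^*$ is within $K\varepsilon^2n$ of $\mu^{\otimes n}H^*$ for every $\pi$. With (11), every deterministic stationary $\pi\in\Pi_\kappa$ therefore satisfies

$$n\,\mathrm{Gap}_\kappa\le\mathbb E_{\nu_\pi}\big[H^*(s)-H(s,\pi(s))\big]+K\varepsilon^2n.\tag{17}$$

*Step 3: pinning.* Whenever $s^j\notin T$, *pin* agent $j$ to a fixed maximizer of $g^j(s^j,\cdot)$.

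If $\|\lambda^j-\lambda^j_\circ\|_1\le\sigma/2$, then by (R1) all other actions have $\Delta^j_\lambda\ge\sigma/2$. For small $\varepsilon$, (13) shows that every maximizer of $H(s,\cdot)$ already obeys this pin.

By (16), there are at most $K\varepsilon n$ remaining agents, and pinning each costs at most $K\varepsilon$. So pinning lowers the maximum of $H(s,\cdot)$ by at most $K\varepsilon^2n$.

*Step 4: cutting the path.* Let $l=\lfloor\kappa/4\rfloor$. If $n<l$, every agent sees the whole state and (17) finishes the proof. Otherwise, divide the path into at most $n/l$ windows with lengths in $[l,2l)$. Fix $\tau\in(0,1)$ with $\tau(\alpha_1-1)\le\eta$, and put

$$h=\Big\lfloor\frac{(1-\tau)\log l}{2\log\frac1{1-p}}\Big\rfloor.$$

In each window, cut at the midpoint of the leftmost run of $2h$ pinned agents, and call the cut *clean*. If there is no such run, cut at the midpoint of the window.

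Given the past, agents are pinned independently, each with probability at least $1-p-\varepsilon$. For small $\varepsilon_0$, we have $(1-p-\varepsilon)^{2h}\ge l^{-1+\tau/2}$. Considering $\lfloor l/2h\rfloor$ disjoint runs shows that a cut is unclean with probability at most $\exp(-l^{\tau/2}/4h)$.

For each interval $I$ produced by the cuts, let $I^+$ be $I$ together with the $h$ pinned agents beyond each clean end. Define $\tilde F$ by freezing the coordinates outside $I^+$ in every term $U^iv^i$ with $i\in I$. By (5), this changes the term by at most $K\varepsilon e^{-\beta\,\mathrm{dist}(i,(I^+)^c)}$. Summing these geometric series gives

$$|F-\tilde F|\le K\varepsilon\sum_{\text{cuts}}\big(e^{-\beta h}+\mathbf 1\{\text{the cut is unclean}\}\big).\tag{18}$$

Subject to the pins, $\tilde F-\sum_i\Delta^i_\lambda$ is a sum over intervals, and each summand involves only the unpinned actions of its own interval. Let $\pi$ maximize each summand, breaking ties in a fixed order. An agent needs only the states in its own window and the two adjacent ones, so $\pi\in\Pi_\kappa$.

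This policy misses the pinned maximum of $H$ by at most twice the right side of (18). By (17) and Step 3,

$$\mathrm{Gap}_\kappa\le\frac{K\varepsilon}{l}\Big(e^{-\beta h}+e^{-l^{\tau/2}/4h}\Big)+K\varepsilon^2\le K\varepsilon\kappa^{-\alpha_1+\eta}+K\varepsilon^2.\qquad∎$$

## D The discussion of limitations

1. The lower bounds hold for every regular agent with a binding constraint, but the coupling is designed for that agent. We make no claim about typical couplings, and the constant factors in the lower bounds can be very small.
2. The grid bounds match in the exponent, not up to a constant factor.
3. On the path, Theorem 3.8(c) requires memoryless local dynamics and has an $\varepsilon^2$ remainder. For general local dynamics, or for fixed $\varepsilon$ as $\kappa\to\infty$, we show only that the worst-case exponent lies between $1$ and $\alpha_1$.
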